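# Sharp energy thresholds for Poisson statistics in the $k$-partitioning problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bovier and Kurkova proved that, when $N$ independent uniform numbers are divided into $k$ groups of equal size, the imbalance vectors of the best partitions converge to a Poisson process. We determine how far up the spectrum the energy levels follow the random energy model. We fix $k\ge3$, take i.i.d. non-negative weights with a bounded density and finite variance, and consider energies above the ground-state scale and at most of order $\sqrt N$. The energy may be any convex homogeneous cost that vanishes only at perfect balance. Let $b$ be the largest number of coordinates of its gradient that coincide on a set of positive measure. If $b=1$, the standard Poisson limit holds in the whole range. If $b\ge2$, it holds below the exponentially small scale $Nb^{-bN/(k(b-1))}$ and fails above it. The second case includes the makespan and the Hamiltonian of Bovier and Kurkova. For symmetric costs we identify the limit at and beyond the threshold, and we also treat groups of unrestricted size. For the Euclidean cost this proves the level statistics conjectured by Bauke, Franz and Mertens for multiprocessor scheduling at positive energies.

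## 1. Introduction.

In the $k$-partitioning problem, numbers $X_1,\dots,X_N$ are to be divided into $k$ groups with nearly equal sums. Write $[k]=\{1,\dots,k\}$. A configuration $\sigma\in[k]^N$ has group sums and imbalances
$$
K_\beta(\sigma)=\sum_{n:\,\sigma_n=\beta}X_n,\qquad y_\beta(\sigma)=K_\beta(\sigma)-\frac1k\sum_{n=1}^NX_n .
$$
The vector $y(\sigma)$ lies in the Euclidean space $V=\{y\in\mathbb R^k:\sum_\beta y_\beta=0\}$. The problem is *restricted* if every group must have $N/k$ elements.

For random weights, nearby energy levels are expected to behave as independent variables, as in the random energy model (REM). For $k=2$ this was proved at the bottom of the spectrum in [BCP] and at higher energies in [BCMN1, BCMN2]. For $k\ge3$, Bovier and Kurkova [BK1] proved Poisson convergence of the imbalance vectors in the restricted problem, on the scale of the ground state. Bauke, Franz and Mertens [BFM, Section 6] conjectured Poisson statistics at all energies $\alpha\sqrt N$, $\alpha>0$, for the Euclidean cost in the unrestricted problem.

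To our knowledge, no result on level statistics above the ground-state scale is available for $k\ge3$. Pittel [Pi] studies perfect partitions of integers. The spin glass models of [BK2] are linear in the disorder, whereas the energy of a $k$-partition is not. We show that the answer depends on the cost function, and that for some standard costs the REM prediction fails at an exponentially small energy.

Throughout, $k\ge3$ is fixed. The $X_n$ are i.i.d. and non-negative, with a bounded density, mean $\mu$ and finite variance $v$. Until Section 5, $k$ divides $N$, and $\Sigma_N$ contains one labelling of each partition into $k$ equal groups, chosen by any deterministic rule.

A *cost* is a convex, positively homogeneous function $f$ on $V$ with $f(y)>0$ for $y\ne0$. It is *symmetric* if it is invariant under permutations of the coordinates. The energy and direction of $\sigma$ are
$$
H(\sigma)=f(y(\sigma)),\qquad z(\sigma)=y(\sigma)/H(\sigma)\in\mathbb S\equiv\{f=1\}.
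$$
In polar coordinates $y=rz$ we have $dy=\omega r^{k-2}dr\,\nu(dz)$, for a constant $\omega$ and a probability measure $\nu$ on $\mathbb S$.

The gradient $\nabla f(z)\in V\setminus\{0\}$ exists for $\nu$-almost every $z$. The *ties* of $z$ are the level sets of $\beta\mapsto\nabla f(z)_\beta$. They partition $[k]$ into at least two sets. Let $b(z)$ be the size of the largest tie, and let $b(f)\le k-1$ be its essential supremum.

For $2\le m\le k$ put
$$
R_m=\frac{(mN/k)!}{m!\,((N/k)!)^m},\qquad
\mathcal E_m=\frac{\sqrt{2\pi vN/k}}{R_m^{1/(m-1)}}\asymp Ne^{-\epsilon_mN},\qquad
\epsilon_m=\frac{m\ln m}{k(m-1)},
\tag{1.1}
$$
and let $\mathcal E_1=\infty$. We write $\ll$ when the ratio tends to zero. Since $\epsilon_m$ is strictly increasing, $\mathcal E_k\ll\dots\ll\mathcal E_2$. The scale studied in [BK1] is $\mathcal E_k$. We consider energies $E=E_N$ with
$$
E/\mathcal E_k\to\infty,\qquad E/\sqrt N\to\alpha\in[0,\infty),
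\tag{1.2}
$$
and write $\lambda_m=(E/\mathcal E_m)^{m-1}$.

Let $\phi_s$ be the centred Gaussian density on $V$ with covariance $(s/k)\,\mathrm{Id}$. Let $\nu_\alpha$ be the probability measure proportional to $\phi_v(\alpha z)\nu(dz)$. The mean level spacing $\Delta$ and the level process are defined by
$$
\frac1\Delta=|\Sigma_N|\,\frac{\omega E^{k-2}}{N^{(k-1)/2}}\int\phi_v(\alpha z)\,\nu(dz),\qquad
\Pi_N=\sum_{\sigma\in\Sigma_N}\delta_{(H(\sigma)-E)/\Delta}.
\tag{1.3}
$$
Note that $\Delta/E\asymp1/\lambda_k$. By the local limit theorem, the mean measure of $\Pi_N$ tends to Lebesgue measure. The REM therefore predicts a Poisson process of intensity one.

**Theorem 1.1:** *Let $f$ be a cost and assume (1.2).*

*(i) If $E\ll\mathcal E_{b(f)}$, then $\Pi_N$ converges weakly to the Poisson process of intensity one on $\mathbb R$.*

*(ii) If $1\le m<b(f)$ and $\mathcal E_{m+1}\ll E\ll\mathcal E_m$, then $\Pi_N$ converges weakly to the Poisson process of intensity*
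$$
\theta_m=\nu_\alpha\{z:b(z)\le m\}<1 .
$$

*(iii) There is a constant $C$ such that, for large $N$, all $L>0$ and $2\le b\le k-1$,*
$$
\mathbb P\big(\exists\sigma\in\Sigma_N:\ |H(\sigma)-E|\le L\Delta,\ z(\sigma)\text{ has a tie of size }b\big)\le CL/\lambda_b .
$$

**Remark: Examples.** The $\ell^p$ norms with $1<p<\infty$ have $b(f)=1$. So does the piecewise linear cost $\sum_{\beta<\gamma}|K_\beta-K_\gamma|$, so curvature is not needed. The range $\max_\beta K_\beta-\min_\beta K_\beta$ has $b(z)=k-2$. It obeys the prediction throughout (1.2) only when $k=3$.

The makespan $\max_\beta y_\beta$ has $b(z)=k-1$. Above $\mathcal E_{k-1}$ its limit process is empty. By (iii), the distance from $\alpha\sqrt N$, $\alpha>0$, to the nearest level exceeds $\Delta$ by an exponential factor, with probability tending to one.

**Remark: The Hamiltonian of [BK1].** Let $H=\sum_{\beta<k}|K_\beta-K_{\beta+1}|$. Under $\nu$ the signs $s_\beta$ of these differences are independent and uniform, and the gradient is
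$$
(s_1,\ s_2-s_1,\ \dots,\ s_{k-1}-s_{k-2},\ -s_{k-1}).
$$
Hence $b(f)=\max(k-2,2)$. For $k=3$ the ground-state scale is $N3^{-N/2}$. The prediction holds up to the scale $N2^{-2N/3}$, and then the intensity drops to $1/2$. For $k=5$ the successive intensities are $1$, $7/8$ and $3/8$. These values are for $\alpha=0$.

The missing intensity is carried by highly degenerate levels, which we now describe. Assume that $\lambda_b\to\lambda_b^*\in[0,\infty]$ for $2\le b\le k-1$. Call a tie $B$ *large* if $|B|\ge2$ and $\lambda^*_{|B|}=\infty$. The *profile* of $z$ is the multiset of sizes of its large ties.

For $|B|\ge2$, let $V_B\subset V$ be the space of vectors supported on $B$. Let $z_B$ be the orthogonal projection of $z$ onto $V_B$, and let $\mathfrak m_B(dw)=e^{-k\alpha^2|w|^2/(2v)}dw$ on $V_B$.

Draw $z$ from $\nu_\alpha$. For each large tie put $\xi_B=\mathfrak m_B$. For each other tie with $|B|\ge2$, let $\xi_B$ be $\delta_{z_B}$ plus an independent Poisson process of intensity $\lambda^*_{|B|}\mathfrak m_B$. Define
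$$
M=\int \mathbf 1_{\mathbb S}\Big(z+\sum_B(w_B-z_B)\Big)\prod_B\xi_B(dw_B),
\tag{1.4}
$$
where $B$ runs over the ties with $|B|\ge2$. If there are none, $M=1$. We will see that $0<M<\infty$ almost surely.

**Theorem 1.2:** *Let $f$ be a symmetric cost. Assume (1.2) and the existence of the limits $\lambda_b^*$. Let $\mathbf b$ be a profile of positive $\nu$-measure and put $\Lambda=\prod_{b\in\mathbf b}\lambda_b$. Then the random measure*
$$
\Pi_N^{\mathbf b}=\frac1\Lambda\sum_{\sigma\in\Sigma_N:\ z(\sigma)\text{ has profile }\mathbf b}\delta_{(H(\sigma)-E)/(\Lambda\Delta)}
$$
*converges weakly to $\sum_iu_i\delta_{x_i}$, where $\{(x_i,u_i)\}$ is a Poisson process on $\mathbb R\times(0,\infty)$ with intensity*
$$
dx\;u^{-1}\,\mathbb P(z\text{ has profile }\mathbf b,\ M\in du).
$$
*Moreover, for a symmetric cost and any sequence satisfying (1.2), $\Pi_N$ converges to the Poisson process of intensity one if and only if $E\ll\mathcal E_{b(f)}$.*

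By Theorem 1.1(iii), $\Pi_N$ and $\Pi_N^\emptyset$ have the same limit. For instance, for the makespan with $k=3$ and $E\sim\kappa\mathcal E_2$, this limit is compound Poisson with $M=1+\mathrm{Poisson}(3\sqrt2\,\kappa)$. For the makespan above $\mathcal E_{k-1}$, $M$ is constant, so a Poisson process reappears on the larger scale $\lambda_{k-1}\Delta$.

The main difficulty is that fixing the energy constrains only one direction of $y(\sigma)$ to high precision, and that direction depends on the disorder. We must therefore follow two ranks: that of the group indicators, as in [BK1], and that of the gradients of the energies.

Section 2 gives a convergence criterion. Section 3 proves both theorems, using lemmas established in Section 4. Lemmas 3.4 and 3.5 are versions of Lemmas 3.2 and 3.4 of [BK1], the first of which goes back to [KP] for $k=2$. Counting clusters by inverse multiplicities is a standard device; see [Al].

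**Remark: The unrestricted problem.** Theorem 5.1 treats symmetric costs without the constraint on group sizes. It includes the conjecture of [BFM] on energy levels at $\alpha>0$. There the transition has width $\sqrt N$ in $\ln E$, and the limit remains Poisson inside the window. Proposition 5.2 disproves the moment formula conjectured in [BK1, Conjecture 5.2], for every $k\ge3$.

**Remark: Scope.** We do not treat energies $E\gg\sqrt N$. For non-symmetric costs we make no claim at the transition scales $E\asymp\mathcal E_m$, $2\le m\le b(f)$.

## 2. A general convergence criterion.

For a finite point process $\Xi$, let $\Xi^{(q)}$ be the counting measure of ordered $q$-tuples of distinct points of $\Xi$. We use the following form of the method of factorial moments; compare [BK1, Theorem 2.1].

**Theorem 2.1:** *Let $\zeta_N$ be random elements and $\Xi_N$ finite point processes, both on Polish spaces. Let $Q$ be a probability measure and $\Theta$ a finite measure. Suppose that for every $q\ge0$*
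$$
\mathbb E\big[\delta_{\zeta_N}\otimes\Xi_N^{(q)}\big]\to Q\otimes\Theta^{\otimes q}
$$
*weakly, respectively in total variation. Then the law of $(\zeta_N,\Xi_N)$ converges in the same sense to the product of $Q$ and the law of a Poisson process of intensity $\Theta$.*

*Proof.* Let $|\psi|\le1$, with $\psi$ continuous in the weak case. Then $q!\,\mathbb E[\psi(\zeta_N,\Xi_N);|\Xi_N|=q]$ is an expected sum over $q$-tuples of points, with the indicator that there is no other point. Expand this indicator using
$$
\Big|\mathbf 1_{n=0}-\sum_{i<p}(-1)^i\binom ni\Big|\le\binom np .
$$
Each retained term converges by hypothesis. The upper limit of the remainder is at most $|\Theta|^{q+p}/p!$, where $|\Theta|$ is the total mass. Letting $p\to\infty$ gives the Poisson expression, uniformly in $\psi$ in the total variation case. The limits of $\mathbb P(|\Xi_N|=q)$ add up to one, so we may sum over $q$. $\diamondsuit$

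## 3. Application to the restricted problem.

*Notation.* Passing to subsequences, we may assume that the $\lambda_b^*$ exist and that $E=e^{-\epsilon N+o(N)}$, where $0\le\epsilon\le\epsilon_k$. Put
$$
h(c)=\frac{c\ln c}{k}-(c-1)\epsilon .
$$
Then $h(1)=0$, $h(k)\ge0$ and $\lambda_b=e^{Nh(b)+o(N)}$. If positive integers $c_1,\dots,c_d$, with $d\ge2$, add up to $q$, monotonicity of $\epsilon_m$ gives
$$
\sum_ih(c_i)\le(q-d)(\epsilon_q-\epsilon)\le h(q)_+ .
\tag{3.1}
$$
The two ends are equal only if all $c_i=1$ and $h(q)\le0$. In that case $\epsilon\ge\epsilon_q>0$.

Fix $T>0$ and a profile $\mathbf b$, and define $\Lambda$ as in Theorem 1.2. Fix a set $G=\bigcup_\pi G_\pi\subset\mathbb S$ of points with this profile. Here $G_\pi$ is a compact set of differentiability points whose partition into ties is $\pi$, and it is empty or has positive measure. If $f$ is symmetric, we take $G$ invariant under permutations. By inner regularity, an increasing sequence of such sets exhausts the points of profile $\mathbf b$ up to a null set.

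Let $\delta=\Lambda\Delta/E$ and $\tau=\sum_{b\in\mathbf b}h(b)$. Since there are at least two ties, $\Lambda\le(E/\mathcal E_k)^{k-2}$. Consequently
$$
\delta\to0,\qquad \delta=e^{N(\tau-h(k))+o(N)},\qquad \sum_{B\text{ tie of }z}h(|B|)_+=\tau\quad(z\in G).
\tag{3.2}
$$
If $\epsilon=0$, every tie with $|B|\ge2$ is large, so all points of $G$ have the same number of ties.

Put $x(\sigma)=(H(\sigma)-E)/(E\delta)$. Call $\sigma$ *marked* if $|x(\sigma)|\le T$ and $z(\sigma)\in G$. Its *seed* is the unlabelled partition of $[N]$ obtained by merging the groups in each tie. Let $M(\sigma)$ be the number of marked configurations with this seed.

A *split* is a division of a subset of $[N]$ into labelled groups whose sizes are within $N^{2/3}$ of $N/k$. This tolerance will be used in Section 5. We consider sequences of $p$ splits. The first $l$ are configurations $\sigma^1,\dots,\sigma^l$. Each later one divides a set
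$$
A_{j,B}=\{n:\sigma^j_n\in B\}
$$
into groups labelled by $B$, with the pair $(j,B)$ specified in advance.

The *pattern* of $n$ is its list of labels in the sequence. The *reference law* on patterns is obtained by choosing each applicable label independently and uniformly. The sequence is *regular* if every pattern has at least half its reference frequency. It is *typical* if all frequencies are within $pN^{-1/4}$ of their reference values.

Suppose labels are chosen independently and uniformly, possibly after a typical initial segment has been fixed. By Hoeffding's inequality, for large $N$,
$$
\mathbb P(\text{irregular})\le e^{-cN},\qquad \mathbb P(\text{atypical})\le e^{-c\sqrt N}.
\tag{3.3}
$$
Requiring exactly equal group sizes and one labelling per partition costs only a polynomial factor.

**Proposition 3.1:** *For each $l$ there is $c>0$ such that, for large $N$, the expected number of irregular $l$-tuples of marked configurations with distinct seeds is at most $e^{N(l\tau-c)}$.*

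The next proposition describes the configurations that share a seed. Fix $\sigma^1,\dots,\sigma^l\in\Sigma_N$ and partitions $\pi^1,\dots,\pi^l$ with $G_{\pi^j}\neq\emptyset$. Let $F$ be the event that each $\sigma^j$ is marked and has ties $\pi^j$. Put $\zeta_N=(x(\sigma^j),z(\sigma^j))_{j\le l}$.

For $B\in\pi^j$ with $|B|\ge2$, consider the partitions $\rho$ of $A_{j,B}$ into $|B|$ equal groups, other than the one induced by $\sigma^j$. Fix a labelling of each by $B$. Let $w(\rho)\in V_B$ be its vector of group sums minus their average. Define
$$
\Xi_{j,B}=\sum_\rho\delta_{w(\rho)/H(\sigma^j)},
$$
restricted to the ball of radius $2\max_{\mathbb S}|z|$. For a large tie put $(\bar\lambda_B,\kappa_B)=(\lambda_{|B|},1)$. Otherwise put $(\bar\lambda_B,\kappa_B)=(1,\lambda^*_{|B|})$.

**Proposition 3.2:** *Along any sequence of typical tuples $(\sigma^1,\dots,\sigma^l)$, and for all integers $q_{j,B}\ge0$,*
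$$
\Big(\frac{|\Sigma_N|}{\Lambda}\Big)^l\,
\mathbb E\Big[\mathbf 1_F\,\delta_{\zeta_N}\otimes\bigotimes_{j,B}\frac{\Xi_{j,B}^{(q_{j,B})}}{\bar\lambda_B^{\,q_{j,B}}}\Big]
\to\bigotimes_j\big(dx\otimes\mathbf 1_{G_{\pi^j}}\nu_\alpha\big)\otimes\bigotimes_{j,B}(\kappa_B\mathfrak m_B)^{\otimes q_{j,B}}
\tag{3.4}
$$
*in total variation. On the right, $dx$ is restricted to $[-T,T]$ and $\mathfrak m_B$ to the above ball.*

**Informal arguments.** If $b$ coordinates of the gradient agree, the corresponding groups can be rearranged without changing the energy, as long as their sums stay in the same flat piece of the cost. There are about $\lambda_b$ such rearrangements. This produces the scale $\mathcal E_b$. Proposition 3.1 says that no other dependence matters. To prove it we add configurations one at a time. After normalization, no step gains an exponential factor, and the first dependent step loses one unless it repeats a seed.

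We need five lemmas, which are proved in Section 4.

**Lemma 3.3:** *Let $a_1,\dots,a_N$ belong to a fixed finite set of vectors and span a space $U$ of dimension $D$. Put $Y=\sum_nX_na_n$.*

*(i) $Y$ has a density on $U$ bounded by a constant.*

*(ii) If every vector that occurs does so at least $cN$ times, the density is $O(N^{-D/2})$.*

*(iii) If in addition $U$ is fixed and $N^{-1}\sum_na_n\otimes a_n\to Q$, then the density of $(Y-\mathbb EY)/\sqrt N$ converges uniformly to the centred Gaussian density with covariance $vQ$.*

Call a function on a product of finite sets *additive* if it is a sum of functions of one coordinate each, with one term for each coordinate.

**Lemma 3.4:** *If two terms of an additive function take $d_1$ and $d_2$ values, the function takes at least $d_1+d_2-1$ values. If disjoint non-empty sets have additive indicators, all these indicators are functions of one and the same coordinate.*

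For a sequence of splits, let $S$ be the set of patterns that occur. Let $W_j\subset\mathbb R^N$ be spanned by the constant vector and the group indicators of the first $j$ splits. Put $t_j=\dim W_j-\dim W_{j-1}$.

Let $J_\beta$ be the groups of the $j$th split. Two labels $\beta,\gamma$ are in the same *class* if $a_\beta=a_\gamma$ whenever $\sum_{\beta'}a_{\beta'}\mathbf 1_{J_{\beta'}}\in W_{j-1}$. Denote the class sizes by $c_{j,i}$, and put
$$
s_j=t_j-\sum_i(c_{j,i}-1).
$$
Step $j$ is *free* if it has only one class. All these data are determined by $S$.

**Lemma 3.5:** *We have $s_j\ge0$. If $s_j=0$, then for each class the indicator of the union of its groups lies in $W_{j-1}$. Given $S$ and the earlier splits, the number of choices of the $j$th split, multiplied by $E^{t_j}$, is at most*
$$
\exp\Big(N\Big[\sum_ih(c_{j,i})-\epsilon s_j\Big]+o(N)\Big).
$$
*For a free step, this bound holds even if all labellings of the domain are counted.*

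**Lemma 3.6:** *Let $U$ be a subspace of $V^l$, and let $f$ be differentiable at $z^1,\dots,z^l$. Let $r$ be the rank on $U$ of the map $(y^j)_j\mapsto(\langle\nabla f(z^j),y^j\rangle)_j$. There are a ball $O$ centred at $(z^1,\dots,z^l)$ and a constant $C$ such that, for all $\eta>0$,*
$$
\mathrm{vol}_U\{(y^j)_j\in U\cap O:\ |f(y^j)-1|\le\eta\ \ \forall j\}\le C\eta^r .
$$

Let $M_G$ be defined by (1.4) with $\mathbf 1_G$ in place of $\mathbf 1_{\mathbb S}$.

**Lemma 3.7:** *(i) Let $f$ be differentiable at $y$, and let $L$ be the sum of the spaces $V_B$ over some of its ties. Then $y$ minimizes $f$ on $y+L$. Any other minimizer at which $f$ is differentiable has the same gradient.*

*(ii) For almost every $z\in G$ and every such $L\ne\{0\}$, the set $G\cap(z+L)$ has positive measure in $z+L$. In particular, $M_G>0$ almost surely on $\{z\in G\}$.*

*(iii) As $G$ exhausts the points of profile $\mathbf b$, we have $M_G\uparrow M$ almost surely on the event that $z$ has this profile.*

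*Proof of Proposition 3.1.* Fix $S\subset[k]^l$; there are finitely many choices. With $e_\beta$ the coordinate vectors of $\mathbb R^k$, we have
$$
Y\equiv(y(\sigma^j))_j=\sum_nX_na_n,\qquad a_n=\big(e_{\sigma^j_n}-k^{-1}\mathbf 1\big)_j .
$$
The span $U$ of the $a_n$ depends only on $S$. Its dimension $D$ is at least $\dim W_l-1=\sum_jt_j$.

Around each $(z^1,\dots,z^l)\in G^l$ take a ball $O$ from Lemma 3.6, so small that the ties are constant on $O\cap G^l$. Finitely many of the concentric balls of half the radius cover $G^l$. It suffices to count marked tuples whose directions lie in one of these smaller balls. For such tuples $Y/E\in O$ when $N$ is large, because $\delta\to0$.

Using the centre of this ball, define $g^j\in\mathbb R^N$ by
$$
g^j_n=\nabla f(z^j)_{\sigma^j_n}.
$$
The seed of $\sigma^j$ is the partition into level sets of $g^j$. Let $r_j=0$ if $g^j$ is in the span of $g^1,\dots,g^{j-1}$, and $r_j=1$ otherwise. These numbers depend only on $S$ and the centre. The rank in Lemma 3.6 is $r=\sum_jr_j$.

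By Lemmas 3.3(i) and 3.6, each tuple contributes a probability at most
$$
CE^D\delta^r\le e^{o(N)}\prod_jE^{t_j}\delta^{r_j}.
$$
Lemma 3.5 and (3.2) then bound the expected count by $\exp(N[l\tau+\sum_j\gamma_j]+o(N))$, where
$$
\gamma_j=\sum_ih(c_{j,i})-\epsilon s_j-
\begin{cases}h(k),&r_j=1,\\ \tau,&r_j=0.\end{cases}
$$
Every $\gamma_j$ is non-positive. For $r_j=1$ this follows from (3.1), or directly if the step is free. For $r_j=0$ we have $g^j\in W_{j-1}$, so each tie is a union of classes. Applying the same argument within each tie and using (3.2) gives $\sum_ih(c_{j,i})\le\tau$.

Let steps $1,\dots,j-1$ form the longest initial run of free steps. The above bound allows all $k^{(j-1)N}$ choices for this run. By (3.3), the tuples with $(\sigma^1,\dots,\sigma^{j-1})$ irregular therefore carry an extra factor $e^{-cN}$. This covers the case where all steps are free.

For the remaining tuples, $j\le l$, step $j$ is not free, and all $k^{j-1}$ earlier patterns occur. Thus $W_{j-1}$ is the space of additive functions on $[k]^{j-1}$. It suffices to show $\gamma_j<0$. Suppose that $\gamma_j=0$.

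*Case $r_j=1$.* Equality in (3.1) forces singleton classes and $\epsilon>0$. Hence $s_j=0$. By Lemmas 3.5 and 3.4, the groups of $\sigma^j$ are unions of groups of a single earlier $\sigma^i$. The two partitions coincide, so $\sigma^j=\sigma^i$. This is excluded.

*Case $r_j=0$.* Write $g^j$ as a linear combination of the earlier $g^i$. We claim that only one coefficient is non-zero.

If $\epsilon>0$, then $s_j=0$. By the same two lemmas, all class indicators are functions of a single $\sigma^i$, and hence so is $g^j$. Each earlier gradient is a non-constant function of its own coordinate, so the other coefficients vanish.

If $\epsilon=0$, all the vectors $g^1,\dots,g^j$ take the same number $d\ge2$ of values. Two non-zero coefficients would give $g^j$ at least $2d-1>d$ values, by Lemma 3.4.

Thus $g^j$ is a non-zero multiple of some $g^i$. The two seeds coincide, which is excluded. $\diamondsuit$

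*Proof of Proposition 3.2.* Expand the left side of (3.4) as a sum over extensions of $(\sigma^1,\dots,\sigma^l)$ by $q_{j,B}$ distinct new partitions of each $A_{j,B}$.

*Regular extensions.* The vector of all $y(\sigma^j)$ and $w(\rho)$ is centred and has the form $\sum_nX_na_n$. The component of $a_n$ belonging to $\rho$ is $e_{\rho_n}-|B|^{-1}\mathbf 1_B$ on $A_{j,B}$ and zero elsewhere. Under the reference law it has conditional mean zero given all other labels. Its covariance on $V_B$ is $(|B|/k)|B|^{-1}\mathrm{Id}$. Hence the reference covariance of $a_n$ is $k^{-1}\mathrm{Id}$ on the whole product space.

For typical extensions, Lemma 3.3(iii) therefore gives a product of Gaussian densities. Substitute $y^j=H_jz^j$, with $H_j=E+\Lambda\Delta x_j\sim E$, and divide each $w(\rho)$ by its $H_j$. By (1.3), each $\sigma^j$ gives the factor $(\Lambda/|\Sigma_N|)\,dx_j\,\nu_\alpha(dz^j)$. By (1.1), each $\rho$ gives the factor $(\lambda_{|B|}/R_{|B|})\,\mathfrak m_B$. The relative errors are uniformly $o(1)$.

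There are $(1-o(1))\prod R_{|B|}^{q_{j,B}}$ typical extensions, so they give the right side of (3.4). Regular atypical extensions contribute $o(1)$, by Lemma 3.3(ii) and (3.3).

*Irregular extensions.* Fix the pattern set $S$ of the extended sequence, and let $t=\sum_{i>l}t_i$. We can choose $t$ coordinates of the vectors $w(\rho)$ whose coefficient vectors are linearly independent modulo $W_l$. Apply Lemma 3.3(i) to these coordinates together with the $y(\sigma^j)$. Each extension has probability at most
$$
C(E^{k-2}\Lambda\Delta)^lE^t\le N^C(\Lambda/|\Sigma_N|)^lE^t .
$$
Since $\bar\lambda_B=e^{Nh(|B|)_++o(N)}$, Lemma 3.5 bounds the contribution to (3.4) by $\exp(N\sum_{i>l}\gamma_i+o(N))$, where now
$$
\gamma_i=\sum_{i'}h(c_{i,i'})-\epsilon s_i-h(|B_i|)_+\le0 .
$$
Here $B_i$ is the label set of step $i$.

Consider the longest run of free steps following step $l$. If the sequence is irregular by the end of this run, (3.3) supplies a factor $e^{-cN}$. Otherwise let $i$ be the next step. It is not free, and all possible earlier patterns occur. Suppose that it divides $A_{j,B}$ and that $\gamma_i=0$. By (3.1), its classes are singletons and $s_i=0$. So the indicator of each of its groups lies in $W_{i-1}$.

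The earlier patterns form a product of two sets: the patterns of $\sigma^j$ with its subdivisions, and the patterns of all the other splits. Our indicator is additive on this product. It is non-zero and vanishes outside $A_{j,B}\ne[N]$, so it depends on the first factor. By Lemma 3.4 it depends on that factor only.

Now restrict to $A_{j,B}$. The labels of $\sigma^j$ and of the earlier splits of $A_{j,B}$ range over a full product, on which our indicators are additive. By Lemma 3.4, step $i$ repeats one of these partitions of $A_{j,B}$. This is excluded. Hence $\gamma_i<0$, and irregular extensions contribute an exponentially small amount. $\diamondsuit$

*Proof of Theorem 1.1.* We begin with (iii). If $L\Delta>E$, then $L\ge c\lambda_k\ge c\lambda_b$ and the bound is trivial. Assume $L\Delta\le E$, and fix $B\subset[k]$ with $|B|=b$.

Let $P$ be the orthogonal projection of $V$ onto $V_B^\perp$, which has dimension $k-b$. The function $f_B(y)=\min_{w\in V_B}f(y+w)$ is a cost on this space. If $B$ is a tie of $z(\sigma)$, then $H(\sigma)=f_B(Py(\sigma))$ by Lemma 3.7(i). The vector $Py(\sigma)$ depends only on the groups outside $B$, for which there are $O(R_k/R_b)$ choices. By Lemma 3.3(ii) and a union bound, the probability is at most
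$$
C\,\frac{R_k}{R_b}\Big(\frac E{\sqrt N}\Big)^{k-b}\frac{L\Delta}{E}\le\frac{C'L}{\lambda_b}.
\tag{3.5}
$$
Summing over $B$ proves (iii).

We prove (i) and (ii) together, setting $m=b(f)$ in (i). By (iii), with probability tending to one no configuration with $b(z(\sigma))>m$ contributes to $\Pi_N$ on $[-T,T]$. If $\theta_m=0$ we are done. Otherwise take the empty profile and $G\subset\{b(z)\le m\}$. Then $\Lambda=1$ and all $\kappa_B=0$.

A second marked configuration with the seed of $\sigma^j$ would give a point of some $\Xi_{j,B}$. Thus, by Proposition 3.2, for typical tuples and conditionally on $F$, all $M(\sigma^j)$ equal one with probability tending to one.

Consider the points $x(\sigma)$ of the marked configurations with $M(\sigma)=1$. In the $l$th factorial moment measure of this process, irregular tuples are negligible by Proposition 3.1. Regular atypical tuples are negligible by Lemma 3.3(ii) and (3.3). Typical tuples give the limit $(\nu_\alpha(G)\,dx)^{\otimes l}$. Theorem 2.1 yields a Poisson limit of intensity $\nu_\alpha(G)$.

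By the case $l=1$, the expected number of marked configurations with $M(\sigma)>1$ tends to zero. By Lemma 3.3(iii), the expected number of points in $[-T,T]$ with direction in $\{b(z)\le m\}\setminus G$ tends to $2T(\theta_m-\nu_\alpha(G))$. Letting $G$ increase completes the proof. $\diamondsuit$

*Proof of Theorem 1.2.* By symmetry we may relabel configurations freely. A marked configuration with the seed of $\sigma^j$ is obtained by repartitioning the sets $A_{j,B}$. By Lemma 3.7(i), it has the same energy as $\sigma^j$. Conversely, suppose that such a repartitioning has its imbalance vector in $H(\sigma^j)G$. Then it is marked, and by the same lemma it has the same seed. Hence on $F$, writing $z=z(\sigma^j)$,
$$
M(\sigma^j)=\int\mathbf 1_G\Big(z+\sum_B(w_B-z_B)\Big)\prod_B(\delta_{z_B}+\Xi_{j,B})(dw_B).
\tag{3.6}
$$

Let $\widehat M_j$ be this integral with $\mathfrak m_B$ replacing $\delta_{z_B}+\Xi_{j,B}$ for each large tie. For typical tuples, expand the expectations of
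$$
M(\sigma^j)^2/\Lambda^2,\qquad M(\sigma^j)\widehat M_j/\Lambda,\qquad \widehat M_j^2,
$$
conditionally on $F$, into factorial moment measures. A term in which a large tie uses $\delta_{z_B}$, or uses the same point twice, is $O(1/\lambda_{|B|})$ by (3.4). The remaining terms have the same limit in all three expressions, again by (3.4). Convergence in total variation is what allows the measurable integrand $\mathbf 1_G$ here. It follows that $M(\sigma^j)/\Lambda-\widehat M_j\to0$ in conditional mean square.

Apply the total variation form of Theorem 2.1 to $\zeta_N$ and the processes $\Xi_{j,B}$ of the ties that are not large. Conditionally on $F$, the pairs $(x(\sigma^j),M(\sigma^j)/\Lambda)$ converge to independent pairs. In the $j$th pair the two coordinates are independent. The first is uniform on $[-T,T]$, and the second has the law of $M_G$ given $z\in G_{\pi^j}$.

Let $\eta>0$ not be an atom of $M_G$. Let $\Gamma_N$ have one point $(x(\sigma),M(\sigma)/\Lambda)$ for each seed of a marked configuration with $M(\sigma)/\Lambda\ge\eta$. Write $x_j=x(\sigma^j)$ and $u_j=M(\sigma^j)/\Lambda$. For bounded continuous $\psi$,
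$$
\mathbb E\int\psi\,d\Gamma_N^{(l)}
=\frac1{\Lambda^{l}}\sum_{\sigma^1,\dots,\sigma^l}
\mathbb E\Big[\psi\big((x_j,u_j)_j\big)\prod_j\frac{\mathbf 1_{u_j\ge\eta}}{u_j};\ \text{all marked, with distinct seeds}\Big].
$$
Irregular tuples are negligible by Proposition 3.1, since $\Lambda=e^{N\tau+o(N)}$. Regular tuples automatically have distinct seeds, and the atypical ones are negligible as before. The limit for typical tuples was just identified. By Theorem 2.1, $\Gamma_N$ converges to a Poisson process of intensity
$$
dx\;\mathbf 1_{u\ge\eta}\,u^{-1}\,\mathbb P(z\in G,\ M_G\in du).
$$

The expected mass of $\Pi_N^{\mathbf b}$ on $[-T,T]$ that we have omitted tends to
$$
2T\big[\mathbb P(z\in G,\ M_G<\eta)+\mathbb P(z\notin G,\ z\text{ has profile }\mathbf b)\big].
$$
Let $\eta\to0$ and then let $G$ increase. By Lemma 3.7 the omitted mass vanishes. For continuous $\varphi\ge0$ supported in $[-T,T]$, bounded convergence gives
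$$
\mathbb E\,e^{-\int\varphi\,d\Pi_N^{\mathbf b}}\to
\exp\Big(-\int\mathbb E\Big[\frac{1-e^{-M\varphi(x)}}{M};\ z\text{ has profile }\mathbf b\Big]dx\Big).
$$
This is the asserted limit.

In the last assertion, sufficiency is Theorem 1.1(i). If $E/\mathcal E_{b(f)}\not\to0$, then $b(f)\ge2$, and we take a subsequence with $\lambda^*_{b(f)}>0$. If this value is infinite, the limit of $\Pi_N$ has mean density less than one. If it is finite, Lemma 3.7(ii) gives $\mathbb P(M\ge2)>0$, so the limit has multiple points. $\diamondsuit$

## 4. Proofs of Lemmas 3.3–3.7.

*Proof of Lemma 3.3.* We use Gnedenko's local limit theorem [Pe, Chapter VII]: for i.i.d. variables with a bounded density and finite variance, the density of the standardized sum converges uniformly to the normal density.

Choose a basis of $U$ among the $a_n$. Write $Y=Y'+Y''$, where $Y'$ contains the terms whose vector belongs to the basis. The coordinates of $Y'$ in this basis are independent sums of the $X_n$. This gives (i) and (ii) for $Y'$, and convolution with the law of $Y''$ preserves both bounds.

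For (iii), pass to a subsequence on which the basis is fixed and all frequencies converge. After centring and scaling, the density of $Y'$ converges uniformly to a Gaussian density, and $Y''$ converges in law by the central limit theorem. The convolution therefore converges uniformly. Its limiting covariance is $vQ$ on every such subsequence. $\diamondsuit$

*Proof of Lemma 3.4.* Finite non-empty sets of reals satisfy $|A+A'|\ge|A|+|A'|-1$. This proves the first assertion. An indicator takes at most two values, so an additive indicator has at most one non-constant term. Finally, two non-empty sets described by different coordinates intersect. $\diamondsuit$

*Proof of Lemma 3.5.* Suppose the split has $q$ groups. The space
$$
\Big\{a\in\mathbb R^q:\ \sum_\beta a_\beta\mathbf 1_{J_\beta}\in W_{j-1}\Big\}
$$
has dimension $q-t_j$. It is contained in the space of vectors constant on classes, which has dimension $q-\sum_i(c_{j,i}-1)$. The codimension is $s_j$. This proves the first two assertions.

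If two indices in the domain have the same earlier pattern, every vector of $W_{j-1}$ takes the same value at both. Their new labels are therefore in the same class. Thus $S$ and the earlier splits determine the class of every new label.

A class of size $c$ covers $cN/k+o(N)$ indices, which can be labelled in at most $c^{cN/k+o(N)}$ ways. Multiply over the classes and use $t_j=s_j+\sum_i(c_{j,i}-1)$. For a free step this counts all labellings. $\diamondsuit$

*Proof of Lemma 3.6.* Let $A$ be the linear map in the statement, and let $U'$ be the orthogonal complement of its kernel in $U$. Then $\dim U'=r$, and $|Ay|\ge2c|y|$ on $U'$ for some $c>0$.

At points tending to $z^j$, the subgradients of the convex function $f$ tend to $\nabla f(z^j)$. Put $\Psi(y)=(f(y^j))_j$. It follows that $\Psi-A$ is $c$-Lipschitz on a small enough ball $O$. Hence
$$
|\Psi(y)-\Psi(y')|\ge c|y-y'|\qquad\text{for }y,y'\in O\text{ with }y-y'\in U'.
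$$
The set in the lemma thus meets each translate of $U'$ in a set of diameter $O(\eta)$. Fubini's theorem gives the bound. $\diamondsuit$

*Proof of Lemma 3.7.* (i) The gradient at $y$ is orthogonal to $L$, so by convexity $y$ is a minimizer on $y+L$. The supporting affine function at $y$ touches $f$ at every other minimizer $y'$. Thus $\nabla f(y)$ is a subgradient at $y'$, and it is the gradient there if one exists.

(ii) Fix $\pi$ and $L$, and let $\mathcal C$ be the cone over $G_\pi$. By Fubini's theorem, for almost every $y\in\mathcal C$ the set $\mathcal C\cap(y+L)$ has positive measure in $y+L$. By (i), $f$ is constant on this set. Dividing by $f(y)$ proves the first assertion. For the second, take for $L$ the sum over the large ties, and keep only the atoms $\delta_{z_B}$ for the other ties. If there are no large ties, $M_G\ge1$.

(iii) First, $M<\infty$ because $\mathbb S$ is bounded. By (i), a point of $\mathbb S$ counted in (1.4) either has the same ties as $z$ or is not a differentiability point. It therefore eventually belongs to $G$, unless it lies in a fixed $\nu$-null set $\mathcal Z$.

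Given $z$, the mean measure of the points $z+\sum_B(w_B-z_B)$ is a finite sum of measures, each absolutely continuous on a space $z+L$ with $L$ as in (i). The cone over $\mathcal Z$ is Lebesgue-null. By Fubini's theorem and homogeneity, it is null in all these spaces for $\nu$-almost every $z$. Monotone convergence finishes the proof. $\diamondsuit$

## 5. The unrestricted partitioning problem.

Now $N$ is arbitrary, and $\widetilde\Sigma_N$ contains one labelling of each partition into at most $k$ groups. Thus $|\widetilde\Sigma_N|\sim k^N/k!$. Define $\widetilde\Delta$, $\widetilde\nu_\alpha$ and $\widetilde\Pi_N$ as in Section 1, with $\widetilde\Sigma_N$ in place of $\Sigma_N$ and $v+\mu^2$ in place of $v$.

**Theorem 5.1:** *Let $f$ be a symmetric cost. Assume that $E\gg\sqrt N\,k^{-N/(k-1)}$, that $E/\sqrt N\to\alpha\in[0,\infty)$, and that*
$$
(\ln E+\epsilon_bN)/\sqrt N\to\chi_b\in[-\infty,\infty],\qquad 2\le b\le k-1 .
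$$
*Let $z$ have law $\widetilde\nu_\alpha$, and let $Z$ be independent of $z$ with density $\phi_{v/(v+\mu^2)}$. Then $\widetilde\Pi_N$ converges weakly to the Poisson process whose intensity $\widetilde\theta$ is the probability that*
$$
(|B|-1)\chi_{|B|}+\ln|B|\sum_{\beta\in B}Z_\beta<0\quad\text{for every tie }B\text{ of }z\text{ with }|B|\ge2 .
\tag{5.1}
$$
*In particular, $\widetilde\theta=1$ if $b(f)=1$.*

**Remark:** Take uniform weights on $[0,1]$, $f(y)=\sqrt{k/(k-1)}\,|y|$ and $E=\alpha\sqrt N$ with $\alpha>0$. The theorem is then the statement conjectured in [BFM, (31)–(32)]. For the makespan with the same weights it gives
$$
\widetilde\theta=\Phi\Big(-\frac{2k(k-2)\,\chi_{k-1}}{\sqrt{k-1}\,\ln(k-1)}\Big),
$$
where $\Phi$ is the standard normal distribution function.

*Proof.* Pass to a subsequence on which $\epsilon$ exists, and fix the window $|H-E|\le T\widetilde\Delta$.

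A configuration with an empty group has energy at least $c\sum_nX_n$. With probability tending to one, all of these miss the window. Any other configuration lies in the window with probability at most $N^Ck^{-N}$, by Lemma 3.3(i). The proportion of configurations with a group size farther than $N^{2/3}$ from $N/k$ is $O(e^{-2N^{1/3}})$, so we may discard them. Each remaining configuration is a split, and lies in the window with probability $O(k^{-N})$ by Lemma 3.3(ii).

For $2\le|B|\le k-1$, let $n_B$ be the number of indices with label in $B$, and put
$$
\widetilde\lambda_B(\sigma)=|B|^{n_B}(E/\sqrt N)^{|B|-1}=e^{Nh(|B|)+o(N)}.
$$
The sum of $|B|^{n_B}$ over all choices of the groups outside $B$ equals $k^N$. Hence at most $N^{-1}k^N(E/\sqrt N)^{|B|-1}$ of these choices have $\widetilde\lambda_B\ge N$. As in (3.5), the probability that the window contains a configuration with such a tie is $O(1/N)$.

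The condition $1/N<\widetilde\lambda_B<N$ confines $n_B$ to an interval of length $O(\ln N)$. It holds for a vanishing proportion of configurations, which we may also discard. We are left with the configurations satisfying
$$
\widetilde\lambda_B(\sigma)\le1/N\quad\text{for every tie }B\text{ with }|B|\ge2 .
\tag{5.2}
$$
For large $N$, all their ties have $h(|B|)\le0$.

Choose a permutation-invariant set $G=\bigcup G_\pi$, with compact pieces as before, among the directions whose ties all have $h(|B|)\le0$. Define marked splits using $\delta=\widetilde\Delta/E$. Then (3.2) holds with $\tau=0$, and if $\epsilon=0$ all ties on $G$ are singletons. The proof of Proposition 3.1 was written for splits and applies unchanged. So does the treatment of irregular extensions in Proposition 3.2.

Fix a typical $l$-tuple and ties for which (5.2) holds. Consider the event that $F$ occurs and some $\sigma^j$ shares its seed with another marked configuration. On this event some $A_{j,B}$ has a new split $\rho$ with $|w(\rho)|\le CE$. Regular extensions contribute $O(\widetilde\lambda_Bk^{-lN})$ to its probability, by Lemma 3.3(ii). Irregular ones contribute $O(e^{-cN}k^{-lN})$. Both are $o(k^{-lN})$.

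As in the proof of Theorem 1.1, it remains to compute the contribution of typical tuples. Put $d(\sigma)=((n_{\{\beta\}}-N/k)/\sqrt N)_\beta$, where $n_{\{\beta\}}$ is the size of group $\beta$. By Lemma 3.3(iii), the joint density of the vectors $y(\sigma^j)/\sqrt N$ is
$$
\prod_j\phi_v\big(\,\cdot-\mu\,d(\sigma^j)\big)+o(1),
$$
uniformly. By symmetry we may average over all labelled configurations. The $d(\sigma^j)$ then converge to independent copies of a vector $Z'$ with density $\phi_1$. Moreover,
$$
\frac{\ln\widetilde\lambda_B(\sigma)}{\sqrt N}=(|B|-1)\frac{\ln E+\epsilon_{|B|}N}{\sqrt N}+\ln|B|\sum_{\beta\in B}d_\beta(\sigma).
$$
Thus the factorial moment measures converge to $(\theta_G\,dx)^{\otimes l}$, where
$$
\theta_G=\frac{\int_G\mathbb E\big[\phi_v(\alpha z-\mu Z');\ (5.1)\text{ holds for }(z,Z')\big]\,\nu(dz)}{\int\phi_{v+\mu^2}(\alpha z)\,\nu(dz)} .
$$

If $\alpha>0$, all $\chi_b=+\infty$. Then (5.1) says that $b(z)=1$, and we use $\mathbb E\,\phi_v(\alpha z-\mu Z')=\phi_{v+\mu^2}(\alpha z)$. If $\alpha=0$, we use
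$$
\phi_v(\mu y)\phi_1(y)=\phi_{v+\mu^2}(0)\,\phi_{v/(v+\mu^2)}(y).
$$
A tie with $h(|B|)>0$ has $\chi_{|B|}=+\infty$ and violates (5.1). In both cases, therefore, $\theta_G\to\widetilde\theta$ as $G$ increases. The expected number of points lost by restricting to $G$ is at most a constant times the $\nu$-measure of the omitted directions. Theorem 2.1 completes the proof. $\diamondsuit$

We removed unbalanced configurations before taking moments. On the ground-state scale, [BK1, Conjecture 5.2] proposes that the factorial moments of the unrestricted problem converge without such a removal. The following example shows that they do not. It does not contradict weak convergence to a Poisson process.

**Proposition 5.2:** *Let $k\ge3$ and let the $X_n$ be uniform on $[0,1]$. Put $E=k^{-N/(k-1)}$, and let $\mathcal N$ be the number of $\sigma\in\widetilde\Sigma_N$ with $\max_\beta K_\beta-\min_\beta K_\beta\le E$. For every sufficiently large fixed $l$, the $l$th factorial moment of $\mathcal N$ grows exponentially in $N$.*

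The windows in that conjecture have width of order $\sqrt N\,E$, so for large $N$ they contain all these partitions.

*Proof.* Since $k^{1/(k-1)}<2$, we can choose $0<a<1/(2k)$ with $2^{1-(k-2)a}>k^{1/(k-1)}$. Fix groups $3,\dots,k$ of sizes $aN+O(1)$, so that the set $A$ of remaining indices has even size. Let
$$
F=\Big\{\Big|K_\beta-\tfrac12\sum_{n\in A}X_n\Big|\le E/2\ \text{ for }\beta=3,\dots,k\Big\}.
$$

With probability at least $(a/2)^N$, all weights in $A$ lie in $[a/2,a]$. Half their sum then lies in $[aN/8,aN/2]$. The density of a sum of $n$ uniform variables is symmetric and unimodal, and gives mass at least $10^{-n}$ to $[0,n/10]$. It is therefore at least $10^{-n}/n$ on $[n/10,9n/10]$. Hence $\mathbb P(F)\ge e^{-CN}$.

Conditionally on $F$, the weights are uniform on a convex set that is invariant under permutations of $A$. For each division of $A$ into two equal groups, $K_1-K_2$ thus has an even density on $[-N,N]$. This density is unimodal by Brunn's theorem on parallel sections of a convex body. It follows that $\mathbb P(|K_1-K_2|\le E\mid F)\ge E/N$.

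On $F\cap\{|K_1-K_2|\le E\}$, all $k$ sums lie in an interval of length $E$. By the choice of $a$,
$$
\mathbb E[\mathcal N\mid F]\ge\frac12\binom{|A|}{|A|/2}\frac EN\ge e^{cN}
$$
for some $c>0$ and large $N$. By Jensen's inequality, the $l$th factorial moment is at least $e^{-CN}(e^{cN}-l)_+^l$. Any $l>C/c$ will do. $\diamondsuit$

## References.

[Al] D. Aldous, *Probability approximations via the Poisson clumping heuristic*, Springer, New York, 1989.

[BCMN1] C. Borgs, J. Chayes, S. Mertens, and C. Nair, Proof of the local REM conjecture for number partitioning I: Constant energy scales, *Random Structures Algorithms* **34**, 217–240 (2009).

[BCMN2] C. Borgs, J. Chayes, S. Mertens, and C. Nair, Proof of the local REM conjecture for number partitioning II: Growing energy scales, *Random Structures Algorithms* **34**, 241–284 (2009).

[BCP] C. Borgs, J. Chayes, and B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, *Random Structures Algorithms* **19**, 247–288 (2001).

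[BFM] H. Bauke, S. Franz, and S. Mertens, Number partitioning as a random energy model, *J. Stat. Mech.*, P04003 (2004). Numbering refers to arXiv:cond-mat/0402010.

[BK1] A. Bovier and I. Kurkova, Poisson convergence in the restricted $k$-partitioning problem, *Random Structures Algorithms* **30**, 505–531 (2007). Statements and numbering refer to arXiv:cond-mat/0409532.

[BK2] A. Bovier and I. Kurkova, Local energy statistics in disordered systems: a proof of the local REM conjecture, *Commun. Math. Phys.* **263**, 513–533 (2006).

[KP] H. Koch and J. Piasko, Some rigorous results on the Hopfield neural network model, *J. Stat. Phys.* **55**, 903–928 (1989).

[Pe] V. V. Petrov, *Sums of independent random variables*, Springer, Berlin, 1975.

[Pi] B. Pittel, Perfect partitions of a random set of integers, arXiv:2210.00656 (2022).
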